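\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Continuous Lot Sizing with Switching Costs\\ Need Not Have an Optimal Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Continuous variant of single machine lot sizing with switching costs. Products have constant demand, can be produced at any rate up to a maximum, and cannot be backlogged. The problem asks for a cyclic schedule of minimum average costs. We ask whether such a schedule always exists.

It does not, even when the switching costs are positive and form a metric. With real data, existence holds for two products and fails for three. With integer data, it fails for every number of products from four on. In an explicit instance with four products, the infimum $6000+1810\sqrt{57}$ is attained by a non-cyclic schedule, while the best cycle with at most $m$ switches exceeds it by $\Theta(m^{-4})$. When the number of products is part of the input, deciding whether an optimal cyclic schedule exists is strongly NP-hard. The case of three products with integer data remains open.
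\end{abstract}

\section{Introduction}

Gabay, Grigoriev, Kreuzen and Oosterwijk~\cite{GGKO} introduced the problem LSP(C,$n$), in which one machine serves the constant demand of $n$ products and pays for stock and for switching between products. The task is to find an optimal cyclic schedule. For two products, it suffices to produce each product once per cycle. For more products the optimal cycle can be long, and we ask whether there has to be one at all.

Zero switching costs reward infinitely fast switching, and a violated triangle inequality can reward infinitely short production periods. We exclude both effects: in all our instances the switching costs are positive and symmetric and satisfy the triangle inequality. We show that an optimal cycle can fail to exist for three products with real data (Theorem~\ref{thm:three}) and for four products with integer data (Theorem~\ref{thm:four}). For an unbounded number of products, deciding existence is strongly NP-hard (Theorem~\ref{thm:many}).

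The integer case is the main result. The natural attempt is to give two products incommensurable ideal periods. On a single machine this does not suffice, because the two products eventually need the machine at the same time. We therefore construct three products for which two blocks of different lengths can be concatenated in any order without losing optimality. By choosing the order, they stay out of the way of a fourth product forever, at no cost.

\sparagraph{Related Work.}
Grigoriev, Kreuzen and Oosterwijk~\cite{GKO} continue~\cite{GGKO} with structural properties of optimal cycles and approximation algorithms, and show that optimal cycles can be exponentially long. Schweitzer and Silver~\cite{SS} discuss the ill-posedness of a more restrictive formulation of economic lot scheduling, with a fixed cycle time per product. The closest result is due to Adelman and Klabjan~\cite{AK}, who show that cyclic schedules need not be optimal in generalized joint replenishment. The use of incommensurable periods comes from that setting, where replenishment is instantaneous and items do not compete for machine time. Quadratic bounds such as Lemma~\ref{lem:gap} are standard in fluid models; see Lan and Olsen~\cite{LO}.

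Reversed in time, our instance with three products is a switched server system as studied by Chase et al.~\cite{CSR}. Fernandes and Pires~\cite{FP} found aperiodic behaviour in such a system under a prescribed switching rule. The optimality of balanced sequences goes back to Hubbard~\cite{Hu} and Hajek~\cite{Ha}, and was applied to polling by Gaujal et al.~\cite{GHL}. Lemma~\ref{lem:balanced} is an instance of that argument.

\section{The Model and Basic Properties}

Each product $i$ has a demand rate $d_i>0$, a maximum production rate $p_i>d_i$ and holding costs $h_i>0$. A schedule divides time into production periods, or \emph{runs}, finitely many in every bounded interval. During a run of $i$ the machine produces $i$ at piecewise constant rates in $[0,p_i]$. A switch from $i$ to $j$ costs $s_{i,j}$. The stock $q_i(t)$ must stay non-negative and costs $h_iq_i(t)$ per unit of time. The initial stock may be chosen freely.

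A schedule $S$ is \emph{cyclic} of length $C$ if its runs, rates and stocks have period $C$. We write $c(S)$ for the costs of one cycle, $\bar c(S)=c(S)/C$ for the average costs, and $\OPT$ for the infimum of $\bar c(S)$ over all cyclic schedules. A \emph{gap} of $i$ is the interval between two successive runs of $i$. In lower bounds we allow runs of length zero. The schedules that we construct have none.

We measure stock in units of time, $y_i=q_i/d_i$, and put
\[
\rho_i=\frac{d_i}{p_i},\qquad \epsilon_i=\frac{\rho_i}{1-\rho_i},\qquad a_i=\frac{h_id_i}{2(1-\rho_i)}\;.
\]
Thus $y_i$ has slope $-1$ in a gap and slope at most $1/\epsilon_i$ in a run, and an instance is determined by the numbers $\rho_i$, $a_i$ and $s_{i,j}$.

Suppose all holding costs are multiplied by $\alpha>0$ and all switching costs by $\beta>0$. Stretching time and stock by $\sqrt{\beta/\alpha}$ is a bijection between the schedules of the two instances, and it multiplies average costs by $\sqrt{\alpha\beta}$. Hence such a \emph{scaling} does not affect the existence of an optimal cycle.

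\begin{lemma}\label{lem:gap}
Let $L_1,\dots,L_m$ be the lengths of the gaps of product $i$ in a cyclic schedule, and let $y^{(k)}$ be the value of $y_i$ at the end of gap $k$. The holding costs of $i$ per cycle are at least $a_i\sum_k L_k(L_k+2y^{(k)})$.

Conversely, consider any sequence of runs in which every gap of $i$, of length $L$ say, follows a run of length at least $\epsilon_iL$. Then the demand of $i$ can be met at holding costs $a_iL^2$ per gap.
\end{lemma}
\begin{proof}
The integral of $y_i$ over the gaps is $I=\frac12\sum_kL_k(L_k+2y^{(k)})$, and it equals the total decrease of $y_i^2/2$ over the gaps. In the runs we have $(y_i^2/2)'\le y_i/\epsilon_i$. By periodicity, the integral of $y_i$ over the runs is therefore at least $\epsilon_iI$. The holding costs are at least $h_id_i(1+\epsilon_i)I=2a_iI$.

For the converse, start each run without stock, produce at rate $d_i$, and change to rate $p_i$ for the last $\epsilon_iL$ units of time.
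\end{proof}

For two products we recover the existence of an optimal simple cycle~\cite{GGKO}.

\begin{lemma}
Every feasible instance of \textup{LSP(C,2)} with $s=s_{1,2}+s_{2,1}>0$ has an optimal cyclic schedule.
\end{lemma}
\begin{proof}
Let $S$ have $m$ runs of each product and spend a fraction $x$ of its time in runs of product 1. Then $\rho_1\le x\le1-\rho_2$. With $P=C/m$, Lemma~\ref{lem:gap} and convexity give $\bar c(S)\ge(a_1(1-x)^2+a_2x^2)P+s/P$. The cycle with two runs of lengths $xP$ and $(1-x)P$ attains this bound, and the bound has a minimum over $x$ and $P$.
\end{proof}

If the best $x$ is interior, both products have a phase at their demand rate. The three-phase form in \cite[Sect.~4]{GGKO} omits this case, and we do not use that form.

\section{Continuous Case with three products}

Consider products $0,1,2$ with $d_i=h_i=1$ and $p_i=3$. Let $s_{i,j}=\sigma_i+\sigma_j$ for $i\ne j$, where $\sigma_0=0$ and $\sigma_1,\sigma_2>0$. This section is devoted to the following result.

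\begin{theorem}\label{thm:three}
For uncountably many real values of $\sigma_2/\sigma_1$, this instance of \textup{LSP(C,3)} has no optimal cyclic schedule.
\end{theorem}

The \emph{word} $w_1\dots w_m$ of a cyclic schedule lists its runs of products 1 and 2 in order. It contains both letters, and its indices are read cyclically. Let $\xi_k=1$ if $w_k=1$ and $\xi_k=-1$ otherwise, and put
\[
\mu_k=\frac34\sum_{l\ge1}4^{-l}(1-\xi_k\xi_{k-l})\ge0\;.
\]
Let $\bar\mu$ and $\bar\sigma$ be the means of $\mu_k$ and $\sigma_{w_k}$ over the word. We first optimize the timing for a given word, and then the word.

\begin{lemma}\label{lem:word}
The minimum average costs of a cyclic schedule with a given word are $4\sqrt{\bar\sigma/(3\bar\mu)}$.
\end{lemma}
\begin{proof}
Since $\sum_i\rho_i=1$, the machine always works at full rate, and the total stock is a constant $W$. Let $\tau_k$ be the length of run $k$ of the word, and let $D_k$ be the value of $q_1-q_2$ at its end. Then $D_k-D_{k-1}=3\xi_k\tau_k$. At the start of the run we have $q_0\ge\tau_k$ and $0\le2q_{w_k}=W-q_0+\xi_kD_{k-1}$. Hence
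\begin{equation}\label{eq:lp}
4\tau_k-\xi_kD_k\le W\;.
\end{equation}
Let $G_k=\frac34\sum_{l\ge0}4^{-l}\xi_{k-l}$. Then $4\mu_k=1-\xi_kG_{k-1}$ and $G_k-G_{k-1}=3\xi_k\mu_k$. Summation by parts gives $\sum_k\mu_k\xi_kD_k=-\sum_kG_{k-1}\xi_k\tau_k$. Multiplying~\eqref{eq:lp} by $\mu_k$ and summing thus yields $\frac23C=\sum_k\tau_k\le Wm\bar\mu$. The switching costs per cycle are $2m\bar\sigma$, so
\[
\bar c(S)\ge W+\frac{4\bar\sigma}{3\bar\mu W}\ge4\sqrt{\frac{\bar\sigma}{3\bar\mu}}\;.
\]

To attain this value, take the minimizing $W$ and put $D_{k-1}=-\frac34W\sum_{l\ge0}4^{-l}\xi_{k+l}$ and $\tau_k=(W+\xi_kD_k)/4$. Then $|D_k|<W$, $\tau_k>0$ and $D_k-D_{k-1}=3\xi_k\tau_k$. Start from the stocks $\bigl(0,\frac{W+D_{k-1}}2,\frac{W-D_{k-1}}2\bigr)$. A run of product 0 of length $\tau_k/2$ exactly exhausts product $w_k$. A run of $w_k$ of length $\tau_k$ then leads to $\bigl(0,\frac{W+D_k}2,\frac{W-D_k}2\bigr)$. This schedule is feasible and makes~\eqref{eq:lp} tight for all $k$.
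\end{proof}

Let $\varphi$ be the convex piecewise linear function that interpolates $\binom N2$ at the integers $N\ge0$, and define
\[
\Phi(x)=x-\frac{27}4\sum_{r\ge1}4^{-r}\varphi(rx),\qquad 0\le x\le1\;.
\]
The function $\Phi$ is continuous, and $\Phi(0)=\Phi(1)=0$. It is strictly concave, because at every rational point of $(0,1)$ some term has a kink.

\begin{lemma}\label{lem:balanced}
If the letter 2 has frequency $x$ in a word, then $\bar\mu\le\Phi(x)$. For every rational $x\in(0,1)$, some word attains equality.
\end{lemma}
\begin{proof}
Let $\chi_k=(1-\xi_k)/2$, and let $c_l$ be the mean of $\chi_k\chi_{k-l}$. Then $\bar\mu=x-3\sum_{l\ge1}4^{-l}c_l$. Let $N$ count the letters 2 in a window of $r$ consecutive positions. Over all windows, $N$ has mean $rx$ and $\binom N2$ has mean $\sum_{1\le l<r}(r-l)c_l$. By Jensen's inequality the latter is at least $\varphi(rx)$. Multiply by $4^{-r}$ and sum over $r$. Since $\sum_{r>l}(r-l)4^{-r}=\frac49\,4^{-l}$, this gives the bound. For $\chi_k=\lfloor(k+1)x\rfloor-\lfloor kx\rfloor$, every $N$ is $\lfloor rx\rfloor$ or $\lceil rx\rceil$, so equality holds.
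\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix an irrational $x_0\in(0,1)$, and write a supporting line of $\Phi$ at $x_0$ as $\sigma_1(1-x)+\sigma_2x$. It lies strictly above $\Phi$ at all other points, so $\sigma_1,\sigma_2>0$. Every word has a rational frequency and hence satisfies $\bar\sigma>\bar\mu$. By Lemma~\ref{lem:balanced}, $\bar\sigma/\bar\mu$ comes arbitrarily close to 1. By Lemma~\ref{lem:word}, $\OPT=4/\sqrt3$ and no cyclic schedule attains it. Finally, $\sigma_2/\sigma_1$ determines $x_0$ as the unique minimizer of $(\sigma_1(1-x)+\sigma_2x)/\Phi(x)$, so different points $x_0$ give different ratios.
\end{proof}

\section{Continuous Case with four products}

The previous argument gives no control over the arithmetic nature of $\sigma_2/\sigma_1$, and we do not know whether three products with integer data always have an optimal cycle. For integer data we use a different construction. Let
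\[
\rho=\frac{10}{181},\quad \eta=\frac9{181},\quad \omega=\rho+\eta=\frac{19}{181},\quad K_1=\frac{28464}{181^2},\quad K_2=\frac{37344}{181^2}\;.
\]
The construction rests on the identity
\begin{equation}\label{eq:key}
\rho^2+\eta^2=\rho-\eta=\frac1{181}=:\delta\;.
\end{equation}
The \emph{core} consists of products $0,1,2$ with
\[
\rho_0=\frac9{19},\quad a_0=\frac1\rho,\qquad \rho_i=\rho,\quad a_i=\frac1{1-\rho},\quad s_{0,i}=s_{i,0}=\frac{K_i}2\quad(i=1,2)\;.
\]
Note that $\epsilon_0=\eta/\rho$. An \emph{extension} of the core has further products, called \emph{extra} products. It satisfies $s_{i,j}=s_{i,0}+s_{0,j}$ for all distinct $i,j\ne0$ of which at least one is 1 or 2. We insert an empty run of product 0 into every such switch, which changes no costs. Each gap of product 0 is then one run of 1, one run of 2, or a sequence of runs of extra products, which we call a \emph{trip}.

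The \emph{extra costs} $c_E(S)$ consist of the holding costs of the extra products, the costs of switching into, within and out of trips, and $a_0B^2$ for each trip of length $B$. We will see that the remaining costs are at least 4 per unit of time.

\sparagraph{Prices.}
As before, the word of a schedule lists its runs of products 1 and 2. We give each letter a \emph{price} $F_k$. Prices serve as Lagrange multipliers in the lower bound, and as times between runs in the construction.

If the cyclic word has no two consecutive letters 1, all prices are 1. Otherwise, cut it between every two consecutive letters 1. Each resulting \emph{piece} is $1$, or $121$, or a \emph{long} piece $12\dots21$ of length $N\ge4$. In the pieces $1$ and $121$, letter 1 has price $1-\omega$ and letter 2 has price $1+\omega$. For a long piece, let
\[
z=\begin{cases}13/181&\text{if the piece is }(12)^j1\text{ with }2\le j\le6,\\ 11/181&\text{if the piece is }(12)^j1\text{ with }j\ge7,\\ 0&\text{otherwise,}\end{cases}
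\qquad \nu=\omega-z\;.
\]
Number its letters $1,\dots,N$ and put
\[
F_1=1-z-\rho\nu,\quad F_2=1+z-\eta\nu,\quad F_{N-1}=1+\omega-\rho\nu,\quad F_N=1-\omega-\eta\nu\;.
\]
In its other positions, letter 1 has price $1-z$ and letter 2 has price $1+z$. All prices lie in $[0.88,1.11]$ and are integer multiples of $181^{-2}$.

\begin{lemma}\label{lem:prices}
Every word satisfies $\sum_k(K_{w_k}-F_k^2)\ge0$. The pieces $(12)^61$ and $(12)^71$ contribute zero to this sum.
\end{lemma}
\begin{proof}
Let $g_1(z)=K_1-(1-z)^2$ and $g_2(z)=K_2-(1+z)^2$. We need the following values:
\[
\begin{array}{c|rrrr}
181z&0&11&13&19\\\hline
181^2g_1(z)&-4297&-436&240&2220\\
181^2g_2(z)&4583&480&-292&-2656
\end{array}
\]
A word without consecutive letters 1 has at least as many letters 2 as letters 1, so its sum is positive. In units of $181^{-2}$, the pieces $1$ and $121$ contribute $2220$ and $1784$.

In a long piece, the terms $-\rho\nu$ and $-\eta\nu$ in the four outer prices change $\sum_kF_k^2$ by $-2\nu(2\omega+\delta\nu)+2\nu^2(\rho^2+\eta^2)$. By~\eqref{eq:key} this equals $-4\omega\nu$. So a long piece with $n_1$ letters 1 and $n_2$ letters 2 contributes
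\[
(n_1-1)g_1(z)+(n_2-1)g_2(z)+g_1(\omega)+g_2(\omega)+4\omega\nu\;.
\]
For $(12)^j1$ this is $52(6-j)$ units if $j\le6$, and $44(j-7)$ units if $j\ge7$. Any other long piece has $n_2\ge n_1$ and contributes $4583(n_2-1)-4297(n_1-1)+1008>0$ units.
\end{proof}

The prices give a lower bound for all cyclic schedules, including those that start runs with positive stock or produce at reduced rates. Its proof is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $S$ be a cyclic schedule of length $C$ for an extension of the core, with $m_1$ runs of product 1. There is an integer multiple $C'$ of $181^{-2}$ such that
\[
c(S)\ge4C+c_E(S)+\frac{(C-C')^2}{10m_1}\;.
\]
\end{lemma}

So the core achieves costs 4 only in cycles of rational length. The next lemma shows that it can nevertheless make room for short trips with any large period.

\begin{lemma}\label{lem:upper}
Let $T\ge1000$. In an extension of the core, suppose that the demand of the extra products can be met by repeating one trip of length at most $0.1$ with period $T$, at extra costs $c_T$ per period. Then there is a schedule with long-run average costs $4+c_T/T$. If $T$ is rational with denominator $v$, it can be chosen cyclic, with $O(v)$ trips and $O(vT)$ runs of core products.
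\end{lemma}
\begin{proof}
\emph{Blocks.} For $j\in\{6,7\}$ we turn the piece $(12)^j1$ into a \emph{block} with $N=2j+1$ runs. In both cases $(2j-1)z=1-2\omega$. Let
\[
t_1=0,\qquad t_2=\omega(1-\delta),\qquad t_{k+2}=t_k+F_k\quad(1\le k\le N-2)\;.
\]
Run $k$ starts at $t_k$ and has length $\rho F_k$. We have $t_N=j(1-z)-\rho\nu$ and $t_{N-1}=t_2+(j-1)(1+z)-\eta\nu$. Using~\eqref{eq:key} we obtain
\begin{gather}
t_2-t_1=\rho F_1+\eta F_2,\qquad t_N-t_{N-1}=\omega+\delta z=\rho F_{N-1}+\eta F_N,\label{eq:touch}\\
(t_{N-1}+F_{N-1})-(t_N+F_N)=\omega(1-\delta)\;.\label{eq:close}
\end{gather}
The block ends at $\ell_j=t_N+F_N$, where
\[
\ell_6=211656/181^2,\qquad \ell_7=244560/181^2\;.
\]
By~\eqref{eq:close}, either block can start at this time. In any concatenation of blocks, the next run of product $w_k$ starts exactly $F_k$ after run $k$ starts.

\emph{Feasibility.} Reserve the interval $[t_k-\eta F_k,\,t_k+\rho F_k]$ for run $k$. By~\eqref{eq:touch} the first two reserved intervals touch, and so do the last two. Every price of a letter 2 exceeds every price of a letter 1 by more than $0.1$. Hence the distances $t_{k+1}-t_k$ increase in steps of more than $0.1$ along odd $k$, and decrease in such steps along even $k$. Both distances in~\eqref{eq:touch} exceed $0.1$, so all others exceed $0.2>\rho F_k+\eta F_{k+1}$. Thus the reserved intervals of a block do not overlap. The last one ends at $\ell_j-(1-\rho)F_N<\ell_j-0.8$, and the first one of the next block begins after $\ell_j-0.1$. We call $[\ell_j-0.8,\ell_j-0.1]$ the \emph{window} of the block.

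Suppose that the trips start at the times $iT$, $i\ge1$, and that each interval $[iT-0.1,iT+0.1]$ lies in a window. Give all time outside the trips and the runs of 1 and 2 to product 0. Since $\rho F_k=\epsilon_1(1-\rho)F_k$, $\eta F_k=\epsilon_0\rho F_k$ and $\epsilon_0<1$, the second part of Lemma~\ref{lem:gap} applies to all core products.

\emph{Costs.} Run $k$ accounts for costs $K_{w_k}+a_0(\rho F_k)^2+a_1((1-\rho)F_k)^2=K_{w_k}+F_k^2$. By Lemma~\ref{lem:prices}, a block costs $2((j+1)K_1+jK_2)$, which equals $4\ell_j$ for $j=6,7$. All other costs are extra costs.

\emph{Order of the blocks.} We have $\ell_7<7.5$ and $0.43<7\ell_6-6\ell_7<0.44$. Given $t\ge999$, take $\lfloor t/\ell_7\rfloor\ge133$ blocks of length $\ell_7$, and repeatedly replace six of them by seven blocks of length $\ell_6$. After at most 18 replacements the total length lies in $[t,t+0.5]$. So, starting the first block at time $0.2$, we can arrange inductively that for each $i\ge1$ a block ends at a time $E_i\in[iT+0.2,iT+0.7]$. Its window contains $[iT-0.1,iT+0.1]$, as required.

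If $T$ has denominator $v$, then $E_i-iT-0.2$ is a multiple of $1/(181^2v)$ in $[0,0.5]$. Two of the first $181^2v$ such values coincide. Repeating the runs between the two corresponding block ends gives the cyclic schedule.
\end{proof}

Adding a single extra product now gives the main result.

\begin{theorem}\label{thm:four}
Let $\sigma$ be an integer with $10^6\le\sigma\le4\cdot10^6$. Consider the instance of \textup{LSP(C,4)} with $p_i=34390$ for all $i$, with $s_{i,j}=\sigma_i+\sigma_j$ for $i\ne j$, and with
\[
\begin{array}{c|cccc}
i&0&1&2&3\\\hline
d_i&16290&1900&1900&1\\
h_i&10&9&9&9\\
\sigma_i&0&593&778&\sigma
\end{array}
\]
Then $\OPT=1810\sqrt{57}+6\sqrt\sigma$, and some schedule has these long-run average costs. An optimal cyclic schedule exists if and only if $57\sigma$ is a perfect square. In particular, there is none for $\sigma=10^6$.
\end{theorem}
\begin{proof}
Scaling with $\alpha=1/8550$ and $\beta=24/181^2$ turns the instance into an extension of the core. With $A=1/1900$ and $\rho_3=1/34390$, it has $a_0=A/\rho_3$ and $a_3=A/(1-\rho_3)$. A trip is one run of product 3, and its switching costs are $48\sigma/181^2=AT^2$, where
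\[
T=\frac{40\sqrt{57\sigma}}{181}\in(1600,3400)\;.
\]
Let a trip have length $B$, and let the next trip start $P$ after this one starts. By Lemma~\ref{lem:gap} and convexity, the trip accounts for extra costs of at least
\[
AT^2+\frac{AB^2}{\rho_3}+\frac{A(P-B)^2}{1-\rho_3}\ge AT^2+AP^2=2ATP+A(P-T)^2\;.
\]
This value is attained for $B=\rho_3P$. For a cycle with $m_3$ trips, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:final}
c(S)\ge(4+2AT)C+\frac{(C-C')^2}{10m_1}+\frac{A(C-m_3T)^2}{m_3}\;.
\end{equation}
For every $T'\in[1600,3400]$ we have $\rho_3T'<0.1$. So Lemma~\ref{lem:upper} gives a schedule with average costs
\begin{equation}\label{eq:approx}
4+2AT+A(T'-T)^2/T'\;,
\end{equation}
and this schedule is cyclic if $T'$ is rational. Hence the infimum is $4+2AT$, some schedule attains it, and a cyclic schedule attains it if $T$ is rational. Conversely, by~\eqref{eq:final} an optimal cycle has $m_3T=C=C'$, so $T$ is rational. This happens exactly when $57\sigma$ is a square. Undoing the scaling multiplies $4+2AT$ by $\frac{905}2\sqrt{57}$, which gives the stated value.
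\end{proof}

\begin{corollary}
For $\sigma=10^6$, the infimum of $\bar c(S)$ over cyclic schedules with at most $m$ switches per cycle is $6000+1810\sqrt{57}+\Theta(m^{-4})$ as $m\to\infty$.
\end{corollary}
\begin{proof}
We work in the scaled instance. Since $T$ is a quadratic irrational, Liouville's inequality gives $|C'-m_3T|=\Omega(1/m)$. The last two terms of~\eqref{eq:final} therefore sum to $\Omega(m^{-3})$. If $C\le2mT$, this is $\Omega(m^{-4})$ per unit of time. If $C>2mT$, the last term alone is at least $AT/2$ per unit of time.

For the upper bound, let $T'$ be a continued fraction convergent of $T$ with denominator $v$. The cycle of Lemma~\ref{lem:upper} has $O(v)$ switches, and by~\eqref{eq:approx} it exceeds the infimum by $O(v^{-4})$. The partial quotients of $T$ are bounded, so we can choose $v=\Theta(m)$.
\end{proof}

\section{Continuous Case with many products}

If product 3 is replaced by a group of products that are best produced in one trip, the ideal period $T$ depends on the cheapest order of the group. In Appendix~\ref{app:many} we make $T$ rational exactly when a given graph has a Hamiltonian path. This yields the following theorem.

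\begin{theorem}\label{thm:many}
For every $n\ge5$, some feasible instance of \textup{LSP(C,$n$)} with integer data and metric switching costs has no optimal cyclic schedule. If $n$ is part of the input, it is strongly NP-hard to decide whether a feasible instance with integer data and metric switching costs has an optimal cyclic schedule.
\end{theorem}

\begin{thebibliography}{10}

\bibitem{AK}
D.~Adelman and D.~Klabjan.
\newblock Duality and existence of optimal policies in generalized joint replenishment.
\newblock {\em Mathematics of Operations Research}, 30(1):28--50, 2005.

\bibitem{CSR}
C.~Chase, J.~Serrano, and P.\,J.~Ramadge.
\newblock Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems.
\newblock {\em IEEE Transactions on Automatic Control}, 38(1):70--83, 1993.

\bibitem{FP}
F.~Fernandes and B.~Pires.
\newblock A switched server system semi-conjugate to a minimal interval exchange.
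\newblock arXiv:1903.00806, 2019.

\bibitem{GGKO}
M.~Gabay, A.~Grigoriev, V.\,J.\,C.~Kreuzen, and T.~Oosterwijk.
\newblock High multiplicity scheduling with switching costs for few products.
\newblock arXiv:1504.00201, 2015.

\bibitem{GHL}
B.~Gaujal, A.~Hordijk, and D.~van der Laan.
\newblock On the optimal open-loop control policy for deterministic and exponential polling systems.
\newblock {\em Probability in the Engineering and Informational Sciences}, 21(2):157--187, 2007.

\bibitem{GKO}
A.~Grigoriev, V.\,J.~Kreuzen, and T.~Oosterwijk.
\newblock Cyclic lot-sizing problems with sequencing costs.
\newblock {\em Journal of Scheduling}, 24(2):123--135, 2021.

\bibitem{Ha}
B.~Hajek.
\newblock Extremal splittings of point processes.
\newblock {\em Mathematics of Operations Research}, 10(4):543--556, 1985.

\bibitem{Hu}
J.~Hubbard.
\newblock Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts.
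\newblock {\em Physical Review B}, 17(2):494--505, 1978.

\bibitem{LO}
W.-M.~Lan and T.\,L.~Olsen.
\newblock Multiproduct systems with both setup times and costs: fluid bounds and schedules.
\newblock {\em Operations Research}, 54(3):505--522, 2006.

\bibitem{SS}
P.\,J.~Schweitzer and E.\,A.~Silver.
\newblock Mathematical pitfalls in the one machine multiproduct economic lot scheduling problem.
\newblock {\em Operations Research}, 31(2):401--405, 1983.

\end{thebibliography}

\appendix

\section{Continuous Case with four products (Proof for Lemma~\ref{lem:lower})}\label{app:lower}

\begin{proof}
Let run $k$ of the word start at $t_k$ and have length $\rho Y_k$, and let the following gap of product $w_k$ have length $(1-\rho)X_k$. The next run of this product starts at $t_k+P_k$, where $P_k=(1-\rho)X_k+\rho Y_k$. Let $k^-$ denote the previous run of the same product. Define
\[
e_k=\max\{0,\,P_k-Y_k\},\qquad f_k=\max\{0,\,\rho Y_k+\eta Y_{k+1}-(t_{k+1}-t_k)\}\;.
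\]

\emph{Stock.} Run $k$ covers at most $Y_k$ time units of demand, so $y_{w_k}(t_k)\ge e_k$. Moreover, $y_0(t_{k+1})\ge\rho Y_{k+1}$, and $y_0$ has slope at most $\rho/\eta$. Hence $y_0\ge(\rho/\eta)f_k\ge f_k$ at the end of run $k$. Applying Lemma~\ref{lem:gap} to products $0,1,2$ gives
\begin{equation}\label{eq:stock}
c(S)-c_E(S)\ge\sum_k\Bigl(K_{w_k}+(1-\rho)X_k^2+\rho Y_k^2+2X_{k^-}e_k+2Y_kf_k\Bigr)\;.
\end{equation}
Let $\Delta_k=(1-\rho)(X_k-F_k)^2+\rho(Y_k-F_k)^2$. Then
\begin{equation}\label{eq:square}
(1-\rho)X_k^2+\rho Y_k^2=2F_kP_k-F_k^2+\Delta_k\;.
\end{equation}
We also have $\Delta_k=(P_k-F_k)^2+\frac\rho{1-\rho}(P_k-Y_k)^2$. In particular, $\Delta_k\ge(P_k-F_k)^2$ and $\Delta_k\ge\rho e_k^2$.

\emph{Prices.} We claim that
\begin{equation}\label{eq:price}
\sum_kF_kP_k\ge2C-\omega\sum_k(\rho e_k+f_k)\;.
\end{equation}
The numbers $P_k$ of each product sum to $C$, which settles the case in which all prices are 1. Otherwise, the sum would equal $2C$ if all letters 1 had price $1-\omega$ and all letters 2 had price $1+\omega$. Consider a long piece, with its runs numbered $1,\dots,N$. Replacing $\omega$ by $z$ in positions $1,\dots,N-2$ adds $\nu(t_N-t_1)-\nu(t_{N-1}-t_2)$ to the sum. The terms $-\rho\nu$ and $-\eta\nu$ then subtract $\nu(\rho P_1+\eta P_2+\rho P_{N-1}+\eta P_N)$. The total change is $-\nu(o_1+o_{N-1})$, where
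\[
o_k=\rho P_k+\eta P_{k+1}-(t_{k+1}-t_k)\le\rho e_k+\eta e_{k+1}+f_k\;.
\]
The pairs $\{1,2\}$ and $\{N-1,N\}$ are disjoint, $0\le\nu\le\omega$, and $\eta<\rho$. This proves~\eqref{eq:price}.

Combining \eqref{eq:stock}--\eqref{eq:price} with Lemma~\ref{lem:prices} gives
\begin{equation}\label{eq:errors}
c(S)-c_E(S)-4C\ge\sum_k\Delta_k-\sum_k2(\rho\omega-X_{k^-})e_k-\sum_k2(\omega-Y_k)f_k\;.
\end{equation}
A term of the last two sums is positive only after a very short gap or run. We charge it to the corresponding $\Delta$.

\emph{Short gaps.} If $X_{k^-}<\rho\omega<0.006$, then $\Delta_{k^-}\ge(1-\rho)(0.88-0.006)^2>0.7$. Since $20\rho\omega^2<0.013$, we get
\[
2(\rho\omega-X_{k^-})e_k\le2\rho\omega e_k\le\frac{\rho e_k^2}{20}+20\rho\omega^2\le\frac{\Delta_k+\Delta_{k^-}}{20}\;.
\]

\emph{Short runs.} If $Y_k<\omega<0.105$, then $\Delta_k\ge\rho(0.88-0.105)^2>0.6\rho$. Runs do not overlap, so $f_k\le\eta Y_{k+1}$. With $u=|Y_{k+1}-F_{k+1}|$ we get
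\[
2(\omega-Y_k)f_k\le2\omega\eta Y_{k+1}\le0.19\rho(1.11+u)\le\rho(0.24+0.4u^2)\le0.4(\Delta_k+\Delta_{k+1})\;.
\]

The maps $k\mapsto k^-$ and $k\mapsto k+1$ are bijections. So the last two sums in~\eqref{eq:errors} total at most $0.9\sum_k\Delta_k$. Let $C'$ be the sum of the prices of the letters 1, which is a multiple of $181^{-2}$. By the Cauchy--Schwarz inequality,
\[
c(S)-c_E(S)-4C\ge\frac1{10}\sum_{k:\,w_k=1}(P_k-F_k)^2\ge\frac{(C-C')^2}{10m_1}\;.\qedhere
\]
\end{proof}

\section{Continuous Case with many products (Proof for Theorem~\ref{thm:many})}\label{app:many}

\begin{proof}
Let $\Gamma$ be a graph with $r\ge2$ vertices, and let $\Lambda=400r^4$ and $b=(\Lambda-\rho)/r$. Extend the core by one extra product $i$ per vertex, with
\[
\rho_i=\rho/\Lambda,\qquad a_i=1/b,\qquad s_{0,i}=s_{i,0}=\Lambda/2-r^2(r-1)\;.
\]
For distinct vertices $i,j$, let $s_{i,j}=2r^2$ if they are adjacent and $s_{i,j}=3r^2$ otherwise. The switching costs form a metric. The data take a constant number of distinct rational values, with numerators and denominators polynomial in $r$. Scaling therefore gives an equivalent instance with polynomially bounded integers.

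Let $l\in\{0,\dots,r-1\}$ be the least number of non-adjacent consecutive pairs in an ordering of the vertices, and put
\[
\theta=\frac{\sqrt{400r^2+l}}{20r}\in[1,1.01),\qquad T=\frac{\theta\Lambda}r\ge3200\;.
\]
Then $T$ is rational if and only if $l=0$, that is, if and only if $\Gamma$ has a Hamiltonian path. The cheapest trip with exactly one run of each extra product has switching costs $\Lambda+r^2l=\theta^2\Lambda=\theta^2(rb+\rho)$.

\emph{Lower bound.} Consider a trip of length $B$ with switching costs $s$ that contains $k$ distinct products. Let $\lambda=r$ if some product is repeated in it, and $\lambda=1$ otherwise. Deleting a repeated run saves at least $r^2$, and appending a missing product costs at most $3r^2$. Since $\theta^2b>3r^2$ and $\theta^2\rho<1$, it follows that
\begin{equation}\label{eq:trip}
s\ge\theta^2(kb+\lambda^2\rho)\;,
\end{equation}
with strict inequality unless $k=r$ and $\lambda=1$.

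For a product $i$ in the trip, let $L_i$ be the length of the gap after its last run in the trip. Let $P_i$ be the time from the start of its first run in the trip to the end of that gap. Then $\sum_iP_i\le\lambda B+\sum_iL_i$. By Lemma~\ref{lem:gap}, \eqref{eq:trip} and the inequality of arithmetic and geometric means, the trip accounts for extra costs of at least
\[
s+\frac{B^2}\rho+\sum_i\frac{L_i^2}b\ge2\theta\Bigl(\lambda B+\sum_iL_i\Bigr)\ge2\theta\sum_iP_i\;.
\]
Equality requires $k=r$, $\lambda=1$, $B=\theta\rho$ and $L_i=\theta b$, and then $\sum_iP_i=\theta\Lambda=rT$. Over a whole cycle the numbers $P_i$ sum to $rC$. Hence $c_E(S)\ge2\theta rC$, with equality only if $C$ is an integer multiple of $T$. By Lemma~\ref{lem:lower}, $\bar c(S)\ge4+2\theta r$, with equality only if $T$ is rational.

\emph{Upper bound.} For $T'$ close to $T$, repeat the cheapest complete trip with period $T'$, giving each run length $\rho T'/\Lambda$. The trip has length $\theta\rho T'/T<0.1$, and the gaps of the extra products have length $\theta bT'/T$. By Lemma~\ref{lem:gap}, the extra costs per period are $\theta^2\Lambda(1+(T'/T)^2)$. Lemma~\ref{lem:upper} gives a schedule with average costs $4+\theta r(T/T'+T'/T)$, which is cyclic if $T'$ is rational.

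Thus the instance is feasible and $\OPT=4+2\theta r$. A cyclic schedule attains this value if and only if $\Gamma$ has a Hamiltonian path, which proves strong NP-hardness. The graph with $r=n-3$ vertices and no edges gives the first claim.
\end{proof}

\end{document}
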